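# BFGS Methods Without Line Searches for Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the BFGS method with its line search removed. Each iteration tries the unit step, updates the Hessian approximation whether or not that step succeeds, and keeps the better of the two points. This method was known to converge on strictly convex quadratics. First we prove that it converges linearly, from any starting point and any positive definite matrix, on every strongly convex function with a Lipschitz gradient. The convergence is superlinear if the Hessian is Lipschitz near the solution. Then we show that the method can fail in three variables, both on a smooth convex function whose gradient is not globally Lipschitz and on a polyhedral function. Finally we add a safeguard that changes only the secant vector in the update. The resulting method drives the objective to its minimum value for every finite convex function with bounded level sets, differentiable or not. It uses one function value and one subgradient per iteration, with no line search, bundle, or sampling. On strongly convex functions with Lipschitz gradients the safeguard acts only finitely often.

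## 1. Introduction

This paper is concerned with quasi-Newton methods for the problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\ f(x), \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ is convex and each evaluation of $f$ also returns a gradient or subgradient. The standard BFGS method searches along a line until it finds an acceptable point. The gradients at the other trial points never reach the Hessian approximation.

Byrd, Schnabel, and Shultz [1988, Section 4] met this loss of information in their parallel BFGS method, which computes a gradient at every trial point. They proposed updating the matrix at an unsuccessful trial point and continuing from the old iterate in the new direction. For quadratics, they noted, one trial point per update then suffices. For general functions they retained the line search and applied the idea selectively, and their evidence for it was computational.

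Guo and Lewis [2018] studied the extreme form of this strategy, in which the update replaces the line search altogether. They proved convergence on strictly convex quadratics. They also asked when a run of rejected steps must end, and settled this for quadratics and for smooth strictly convex functions of one variable.

The existing global theory of the BFGS method depends on control of the steplength. This is true of the theorem of Powell [1976], of the explicit rates of Jin, Jiang, and Mokhtari [2024a, 2024b], and of the bounds of Ding, Jin, Yang, and Zhou [2026]. Gao and Goldfarb [2016] and Yu, Gao, and Luo [2025] avoid a search by computing the steplength from additional information about $f$. Information from rejected points has been used successfully with other updates, for example by Byrd, Khalfan, and Schnabel [1996] and by Gao, Chu, Ye, and Udell [2024].

Less is known when $f$ is not differentiable. The BFGS method often performs well in this case (Lewis and Overton [2013]), but Xie [2026] gives convex examples on which it fails. The convergent variable metric methods that we know of rely on a further mechanism. Lukšan and Vlček [1999] use an aggregate subgradient, and Curtis, Robinson, and Zhou [2020] use a bundle or gradient sampling.

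Our results show that updating at rejected points can do the work of both the line search and these further mechanisms. In Section 2 we analyze the unmodified method. It converges linearly on strongly convex functions with Lipschitz gradients, and superlinearly if in addition the Hessian is Lipschitz near the solution. A small modification attains, per evaluation, the order of linear convergence known per iteration for the BFGS method with a Wolfe line search. In Section 3 we give two examples showing that the unmodified method can fail without a Lipschitz gradient. Together these sections answer the question of Guo and Lewis positively for Lipschitz gradients and bounded level sets, and negatively for smooth strictly convex functions in general.

The main result is in Section 4. There we modify the secant vector on iterations that fail a curvature test. We prove that the function values then converge to the minimum for every finite convex function with bounded level sets, for any choice of subgradients. Every step is still the unit quasi-Newton step computed from one subgradient at the best point. To our knowledge, no result of this generality was previously available for such a method. Section 5 gives a summary and some open questions. All the results assume exact arithmetic.

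## 2. The BFGS Method Without a Line Search

### 2.1 The Method

The method is stated in Algorithm 2.1. It has no parameters, and it uses function values only to compare two points. If $f$ is not differentiable, "gradient" means an arbitrary subgradient.

---

**Algorithm 2.1 -- BFGS Method with an Update at Every Trial Point**

Given $x_0$, a gradient $g_0$ at $x_0$, and a symmetric positive definite matrix $B_0$

At iteration $k$, stop if $g_k=0$; otherwise:

{ evaluate one trial point }

$s_k:=-B_k^{-1}g_k$, $\ \bar x_k:=x_k+s_k$

evaluate $f(\bar x_k)$ and a gradient $\bar g_k$ at $\bar x_k$

{ update the matrix }

$$y_k:=\bar g_k-g_k,\qquad B_{k+1}:=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}$$

{ keep the better point }

if $f(\bar x_k)<f(x_k)$ then $(x_{k+1},g_{k+1}):=(\bar x_k,\bar g_k)$, else $(x_{k+1},g_{k+1}):=(x_k,g_k)$

---

Each result below says which of the following assumptions it uses.

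**Assumptions 2.1.**

(1) The function $f$ is convex and finite on $\mathbf R^n$, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

(2) The gradient of $f$ exists and is Lipschitz continuous on $\mathbf R^n$ with constant $L$.

(3) The function $f$ is strongly convex with constant $\mu>0$. We write $\kappa=L/\mu$.

(4) The Hessian of $f$ exists and is Lipschitz continuous near the minimizer.

Let $x_*$ be a minimizer, $F_k=f(x_k)-f(x_*)$, $\Delta_k=F_k-F_{k+1}$, and $D=\max_{x\in\Omega}\|x-x_*\|$. We suppose throughout that $g_k\ne0$. When discussing a single iteration we drop the subscript $k$ and write $B_+$ for $B_{k+1}$. Define

$$\delta=-g^Ts=s^TBs,\qquad u=\frac{f(\bar x)-f(x)-g^Ts}{\delta},\qquad w=\frac{f(x)-f(\bar x)+\bar g^Ts}{\delta},\qquad \rho=\frac{y^Ts}{\delta}.$$

By convexity $u,w\ge0$. Writing $b^+=\max\{b,0\}$ and $b^-=\max\{-b,0\}$, we have

$$\rho=u+w,\qquad \Delta=(1-u)^+\delta,\qquad \|s\|\ge\delta/\|g\|. \tag{2.1}$$

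In particular, the trial point is rejected exactly when $u\ge1$. If $\rho>0$, then $B_+$ is positive definite and

$$B_+=B-\frac{gg^T}{\delta}+\frac{yy^T}{y^Ts},\qquad \frac{\det B_+}{\det B}=\frac{y^Ts}{\delta}. \tag{2.2}$$

These standard formulas remain valid when $y$ is replaced by any vector having a positive inner product with $s$. Finally, since $u=\rho(1-w/\rho)$,

$$\ln\rho\ge\ln u+w/\rho\qquad\text{whenever }u>0. \tag{2.3}$$

### 2.2 Global Convergence

We use the function introduced by Byrd and Nocedal [1989],

$$\psi_c(B)=\operatorname{tr}(B/c)-\ln\det(B/c)-n\ge0 .$$

The usual analysis bounds the growth of the trace by $L$ per iteration. That is too crude here, because a rejected step may increase the determinant only slightly. The next lemma shows that in this case the trace also grows only slightly.

**Lemma 2.1.** Suppose that Assumptions 2.1(1) and (2) hold and that $u>0$. Let $p=L\delta/\|g\|^2$. Then

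$$\psi_{4L}(B_+)-\psi_{4L}(B)\le-\ln u-\frac{w}{2\rho}-\frac1{4p}. \tag{2.4}$$

**Proof.** For a convex function with a Lipschitz gradient (Nesterov [2004, Theorem 2.1.5]),

$$\min\{u,w\}\,\delta\ge\|y\|^2/(2L). \tag{2.5}$$

By (2.2), the left side of (2.4) equals $\|y\|^2/(4L\rho\delta)-1/(4p)-\ln\rho$. The first term is at most $w/(2\rho)$ by (2.5). Now apply (2.3). □

**Theorem 2.1.** Suppose that Assumptions 2.1(1)-(3) hold, and let $\Lambda=\ln(32\kappa)$. For any $x_0$ and any positive definite $B_0$, Algorithm 2.1 satisfies

$$F_k\le F_0\exp\left(-\frac{k-6\sqrt\kappa\,\psi_{4L}(B_0)}{96\,\kappa^{3/2}\Lambda^2}\right). \tag{2.6}$$

**Proof.** Strong convexity and (2.1) give

$$\min\{u,w\}\ge\frac{\mu\|s\|^2}{2\delta}\ge\frac p{2\kappa}. \tag{2.7}$$

Hence at every iteration the right side of (2.4) is at most

$$\ln(2\kappa/p)-1/(4p)\le\ln(8\kappa)-1\le\Lambda-1/(6\sqrt\kappa).$$

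Call an iteration *productive* if $p(1-u)>1/(32\Lambda)$. We claim that every other iteration satisfies $-\ln u\le1/(8p)$. This is clear if $u\ge1$. If $1/2\le u<1$, it follows from $-\ln u\le2(1-u)$. If $u<1/2$, then $p\le1/(16\Lambda)$, and (2.7) gives

$$-\ln u\le\Lambda+\ln\frac1{16p}\le\frac1{8p}.$$

Thus at an unproductive iteration $\psi_{4L}$ decreases by at least

$$(\ln u)^++\frac w{2\rho}+\frac1{8p}. \tag{2.8}$$

If $u\ge2$ or $w\ge1$, this is at least $1/6$. Otherwise $\rho\le3$, and (2.8) is at least $p/(12\kappa)+1/(8p)\ge1/(6\sqrt\kappa)$.

Let $N$ of the first $k$ iterations be productive. Summing the changes in $\psi_{4L}$ gives

$$0\le\psi_{4L}(B_0)+N\Lambda-k/(6\sqrt\kappa).$$

Since $\|g\|^2\ge2\mu F$, each productive iteration has $\Delta\ge\|g\|^2/(32\Lambda L)\ge F/(16\Lambda\kappa)$. Therefore $F_k\le F_0\exp(-N/(16\Lambda\kappa))$, which gives (2.6). □

Up to the logarithms, the factor $\kappa^{3/2}$ is the one obtained by Jin, Jiang, and Mokhtari [2024a] for the BFGS method with exact line searches. Lemma 2.1 also applies without strong convexity.

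**Theorem 2.2.** Suppose that Assumptions 2.1(1) and (2) hold.

(a) At a point that is not a minimizer, Algorithm 2.1 rejects only finitely many consecutive trial points.

(b) If $f$ is real analytic, then Algorithm 2.1 is well defined and $F_k\to0$.

**Proof.** At a rejected step $u\ge1$, so the update is defined. In case (b), $f$ is strictly convex, since otherwise it would be affine on a segment and hence on a line, contrary to the boundedness of its level sets. So $u>0$ in this case too. Moreover, the analytic function $f(x')-f(x)-\nabla f(x)^T(x'-x)$ vanishes only when $x'=x$. On a compact set, the absolute value of an analytic function is at least a positive multiple of a power of the distance to its zero set (Łojasiewicz [1959]). Hence in case (b) there are $c,m>0$ such that $u\delta\ge c\|s\|^m$ at all accepted steps.

If either assertion fails, there is an infinite run with $0<\epsilon\le\|g_k\|\le G$. Since $\Delta_k\to0$, we have $p_k(1-u_k)^+\to0$. Therefore $-\ln u_k\le1/(8p_k)$ for all large $k$ with $u_k\ge1/2$. Infinitely many iterations with $u_k<1/2$ can occur only in case (b). Along them $p_k\to0$ and $u_k\ge c'p_k^{m-1}$ for some $c'>0$, so the same inequality eventually holds.

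Consequently the quantities (2.8) are summable. It follows that $\delta_k\to\infty$, $\|s_k\|\to\infty$, and $\limsup u_k\le1$. But a convex function with a bounded level set grows at least linearly. Thus $f(\bar x_k)-f(x_k)\ge c''\|s_k\|\ge c''\delta_k/G$ for some $c''>0$ and all large $k$. This gives $u_k\ge1+c''/G$, a contradiction. □

### 2.3 Superlinear Convergence

The next proof follows the ideas of Dennis and Moré [1974] and Byrd and Nocedal [1989]. The additional difficulty is that rejected trial points may be far from the solution.

**Theorem 2.3.** Suppose that Assumptions 2.1(1)-(4) hold. Then Algorithm 2.1 rejects only finitely many trial points, and $\{x_k\}$ converges $q$-superlinearly to $x_*$.

**Proof.** By Theorem 2.1, $x_k\to x_*$. The algorithm is invariant under affine changes of variables, so we may take $x_*=0$ and $\nabla^2f(0)=I$, with $\mu$ and $L$ redefined accordingly. Let

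$$\alpha=\|s\|^2/\delta,\qquad\beta=\|g\|^2/\delta,\qquad\omega=\|x\|+\|s\|,\qquad\eta=\beta-1+\ln\alpha .$$

Since $\alpha\beta\ge1$, both terms in $\eta=(\beta-1/\alpha)+(1/\alpha-1+\ln\alpha)$ are nonnegative. As $\eta\to0$, both $\alpha$ and $\beta$ tend to 1, and so

$$\|g+s\|^2/\|g\|^2=(\alpha+\beta-2)/\beta\to0. \tag{2.9}$$

Choose $\eta_0>0$ so that $\eta\le\eta_0$ implies $\|g+s\|\le\|g\|/4$. Call an iteration *regular* if $\eta\le\eta_0$.

The change in $\psi_1$ is $\|y\|^2/y^Ts-\beta-\ln\rho$. For small $\omega$, Assumption (4) gives

$$\|y\|^2/y^Ts=1+O(\omega),\qquad\rho=\alpha(1+O(\omega)),\qquad2u=\alpha(1+O(\omega)). \tag{2.10}$$

Hence there are $C,r>0$, with $Cr\le\eta_0/2$, such that

$$\psi_1(B_+)-\psi_1(B)\le-\eta+C\omega\qquad\text{if }\omega\le r. \tag{2.11}$$

Now let $k$ be large, so that $g=x+o(\|x\|)$ and $F=(\frac12+o(1))\|x\|^2$. At a regular iteration $\|\bar x\|\le\|x\|/3$. The trial point is then accepted, $F$ is at least halved, and $\omega\le3\|x\|\le r$. Since $F$ never increases, $\omega$ is summable over the regular iterations.

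At an irregular iteration with $\omega\le r$, the function $\psi_1$ decreases by at least $\eta_0/2$. If $\omega>r$, then $\|s\|\ge r/2$ and $\rho\ge\mu\|s\|/\|g\|\ge\mu r/(2\|g\|)$. The change in $\psi_1$ is then at most $L-\ln\rho\le-1$ for large $k$.

Because $\psi_1\ge0$, only finitely many iterations are irregular. Then (2.11) gives $\sum\eta_k<\infty$, and (2.9) gives $\|x_{k+1}\|/\|x_k\|\to0$. □

### 2.4 A Modification With a Better Global Bound

The bound (2.6) allows for rejected steps with $\rho$ barely larger than 1, and for accepted steps with $\rho$ close to 0. Both can be removed by a correction similar to the damping of Powell [1978]. In the update we replace $y$ by

$$\tilde y=y+\tau Bs,\qquad\tau=(\rho_{\min}-\rho)^+,\qquad\rho_{\min}=\begin{cases}1/2&\text{if }u\le3/4,\\5/4&\text{if }u>3/4.\end{cases} \tag{2.12}$$

**Theorem 2.4.** Consider Algorithm 2.1 with the modification (2.12), and suppose that $N=k/11-\psi_{8L}(B_0)$ is positive.

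(a) Under Assumptions 2.1(1) and (2), $F_k\le64LD^2/N$.

(b) Under Assumptions 2.1(1)-(3), $F_k\le F_0\exp(-N/(32\kappa))$.

(c) Under Assumptions 2.1(1)-(4), $\tau=0$ at all but finitely many iterations, and the conclusions of Theorem 2.3 hold.

**Proof.** We have $\tilde y^Ts=(\rho+\tau)\delta\ge\rho_{\min}\delta$. Also $\tau\le1/2$, because $\rho\ge u$. By the Cauchy-Schwarz inequality and (2.5),

$$\frac{\|y-\tau g\|^2}{(\rho+\tau)\delta}\le\frac{\|y\|^2}{\rho\delta}+\frac{\tau\|g\|^2}\delta\le L+\frac{\|g\|^2}{2\delta}. \tag{2.13}$$

(If $\rho=0$, then $y=0$ and the term containing it is omitted.) So $\psi_{8L}$ changes by at most $1/8-1/(16p)-\ln\rho_{\min}$. This is always at most $10/11$, and it is at most $-1/11$ unless $u\le3/4$ and $p>1/16$. Hence at least $N$ of the first $k$ iterations have $\Delta\ge\delta/4\ge\|g\|^2/(64L)$. Since $\|g\|\ge F/D$, each of these increases $1/F$ by at least $1/(64LD^2)$, which proves (a). Using $\|g\|^2\ge2\mu F$ instead proves (b).

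For (c) we repeat the proof of Theorem 2.3, and need only consider iterations with $\tau>0$ and $k$ large. These have $\omega\le r$, since otherwise $\rho$ is large. For $r$ small, (2.10) shows that $u>3/4$ implies $\rho>5/4$. Thus $\rho<1/2$ and $\tau=1/2-\rho$. By (2.10), (2.13), and $\beta\ge1/\alpha$, the change in $\psi_1$ is at most

$$1+O(\omega)-(\tfrac12+\rho)\beta+\ln2\le\ln2-1+O(\omega)\le-1/4$$

for $r$ small. So there are only finitely many such iterations. □

## 3. Limits of the Unmodified Method

In both examples of this section the variables are $x=(t,\xi)\in\mathbf R\times\mathbf R^2$. The starting point is the origin, $g_0=g=(-1,0,0)$, and every trial point is rejected. We describe $B_k$ by its quadratic form,

$$x^TB_kx=t^2/\delta_k+(\xi-tz_k)^TC_k(\xi-tz_k), \tag{3.1}$$

where $\delta_k>0$ and $C_k$ is positive definite. The corresponding step is $s_k=\delta_k(1,z_k)$. In each case a linear change of variables makes $B_0=I$.

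### 3.1 A Smooth Example

**Theorem 3.1.** There is a $C^\infty$ function on $\mathbf R^3$, with bounded level sets and an everywhere positive definite Hessian, on which Algorithm 2.1, for some $B_0$, remains forever at a point that is not a minimizer.

**Proof.** Let $e_0\in\mathbf R^2$ be a unit vector, and let $e_{k+1}$ be $e_k$ rotated counterclockwise through a right angle. With $Z=504/257$, define

$$\delta_k=32^k,\qquad C_k=\frac{8^k}{126}\left(e_ke_k^T+8e_{k+1}e_{k+1}^T\right),\qquad z_k=\frac Z{16^k}\left(e_k+\frac{e_{k+1}}{16}\right),\qquad\bar g_k=(1-Z,\,16^ke_k).$$

First we check that these data obey the BFGS update. Let $X=e_k^T(\xi-tz_k)$. Then $y_k^Tx=2t+16^kX$ and $y_k^Ts_k=2\delta_k$. The update leaves the $e_{k+1}$ term of (3.1) unchanged and replaces the other two terms by

$$\frac{8^kX^2}{126}+\frac{(2t+16^kX)^2}{2\cdot32^k}=\frac{t^2}{32^{k+1}}+\frac{8^{k+2}}{126}\left(X+\frac{63\,t}{32\cdot16^k}\right)^2 .$$

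Since $e_{k+2}=-e_k$ and $Z-63/32=-Z/256$, the result is (3.1) with index $k+1$.

Next we construct $f$. We have

$$\bar g_k^Ts_j=(1-Z)32^j+Z\,16^k2^j\,e_k^T(e_j+e_{j+1}/16).$$

This equals $32^k$ when $j=k$. It is negative for $j>k$ and for $j=k-2,k-3$. It is at most $32^k/8$ for $j=k-1$ and for $j\le k-4$.

Let $h(x)=(\sqrt{1+\|x\|^2}-1)/20$, and let $h_k$ be its tangent plane at $s_k$. Then $0\le h(x)-h_k(x)\le(2\|x\|+1)/20$. Consider the functions

$$\phi_k(x)=\bar g_k^Tx-32^k/2+h(x)-h_k(x),\qquad\phi(x)=-t+h(x),\qquad\hat\phi(x)=-1+h(x).$$

Their pointwise maximum $\Phi$ is locally a maximum of finitely many of them, and $\Phi-h$ is convex. Using $\|s_j\|\le3\cdot32^j$, we find that

$$\phi_j(s_j)=\tfrac12\,32^j,\qquad\phi_k(s_j)\le\tfrac7{20}32^j-\tfrac38\,32^k\quad(k\ne j),\qquad\max\{\phi(s_j),\hat\phi(s_j)\}\le\tfrac3{20}32^j .$$

At the origin $\phi=0$, $\hat\phi=-1$, and $\phi_k\le1/20-32^k/2$. Each $\phi_k-h$ is affine with a gradient of norm $O(16^k)$. Hence there is a single radius $r>0$ such that $\Phi=\phi_j$ within distance $r$ of $s_j$ for every $j$, and $\Phi=\phi$ within distance $r$ of the origin.

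Convolve $\Phi-h$ with a smooth radial probability density supported in the ball of radius $r/2$, and add $h$. Call the result $f$. It is $C^\infty$, its Hessian is positive definite, and $f\ge h-1$. The convolution preserves affine functions, so $f(0)=0$, $\nabla f(0)=g$, $f(s_k)=32^k/2>0$, and $\nabla f(s_k)=\bar g_k$. □

The trial points in this example are unbounded. Thus in Theorem 2.2(a) it is not enough for the gradient to be Lipschitz on bounded sets.

### 3.2 A Polyhedral Example

**Theorem 3.2.** There is a convex polyhedral function on $\mathbf R^3$ with bounded level sets on which Algorithm 2.1, for some $B_0$ and some initial subgradient, remains forever at a point that is not a minimizer. The trial points converge to that point, and $f$ is differentiable at each trial point.

**Proof.** Define four linear functions, with indices taken modulo 4:

$$Y_0=-\xi_1,\qquad Y_1=-t-\xi_1-3\xi_2,\qquad Y_2=-\xi_2,\qquad Y_3=-t-3\xi_1-\xi_2 .$$

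Let $\hat x_k$ be the point with $t=1$ at which $Y_{k-1}=Y_{k-2}=0$. For $k=0,1,2,3$ its $\xi$ components are $(-\frac13,0)$, $(0,-1)$, $(0,-\frac13)$, and $(-1,0)$. Therefore

$$\big(Y_k(\hat x_k),Y_{k+1}(\hat x_k)\big)=\begin{cases}(1/3,\,-2/3)&\text{for even }k,\\(2,\,1)&\text{for odd }k.\end{cases} \tag{3.2}$$

For $0<q<1$ and every integer $k$, let

$$Q_k=\sum_{j=-\infty}^{k-1}q^{-j}Y_j^2=\frac{q^{3-k}}{1-q^4}\left(q^{-2}Y_{k-1}^2+q^{-1}Y_{k-2}^2+Y_{k+1}^2+qY_k^2\right).$$

Let $m_k$ be the minimum of $Q_k$ on the plane $t=1$, attained at $(1,z_k)$. Comparison with the value at $\hat x_k$ shows that $Y_{k-1}(1,z_k)$ and $Y_{k-2}(1,z_k)$ tend to 0 as $q\to0$. Hence

$$(1,z_k)\to\hat x_k,\qquad q^{k-3}m_k\to Y_{k+1}(\hat x_k)^2>0 .$$

These limits are uniform in $k$, because $Q_{k+4}=q^{-4}Q_k$.

For small $q$ we may therefore define positive numbers

$$\delta_k=\frac1{m_k-m_{k-1}},\qquad\lambda_k=q^{-k}\delta_kY_k(1,z_k).$$

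Let $B_k$ be the matrix of the form $Q_k-m_{k-1}t^2$, which is of type (3.1). With $y_k=\lambda_k\nabla Y_k$, the update (2.2) subtracts $t^2/\delta_k$ and adds $q^{-k}Y_k^2$. It thus produces $B_{k+1}$.

We have $\delta_{k+4}=q^4\delta_k$ and $\lambda_{k+4}=\lambda_k$. By (3.2), $q^3\lambda_k$ tends to $3/4$ for even $k$ and to 2 for odd $k$. Using (3.2) again, we can fix $q$ so small that, at $(1,z_k)$, the number $\lambda_kY_k$ exceeds 1 and exceeds the other three numbers $\lambda_jY_j$.

Choose $R>\sup_k\|s_k\|_\infty$ and set

$$f(x)=\max\{-t,\ -t+\lambda_0Y_0,\ \ldots,\ -t+\lambda_3Y_3,\ \|x\|_\infty-R\}.$$

Then $f(0)=0$, $g\in\partial f(0)$, $f(s_k)>0$, and $\nabla f(s_k)=g+y_k$. However, $f(t,0,0)=-t$ for small $t>0$. □

## 4. A Method That Converges on Nonsmooth Convex Functions

### 4.1 Safeguarding the Update

Let $z$ be a point better than the current iterate, and let $d=x-z$. Near $x$, every subgradient has a positive inner product with $d$. By (2.2), the update subtracts a multiple of $(g^Td)^2$ from $d^TBd$ and adds a multiple of $(\bar g^Td-g^Td)^2$. At a kink $\bar g^Td$ can be much larger than $g^Td$. The model then acquires curvature in the very direction in which the iterate should move.

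If $\bar g$ is multiplied by a small factor $\theta$, the added term involves $(g^Td-\theta\bar g^Td)^2$, which is smaller than $(g^Td)^2$. The vector $\theta\bar g-g=\theta y+(1-\theta)Bs$ has the form proposed by Powell [1978] for maintaining positive definiteness. We use a multiple of it whenever a short step fails a test of curvature. Tests of a related kind appear in Curtis, Robinson, and Zhou [2020].

---

**Algorithm 4.1 -- Safeguarded BFGS Method with an Update at Every Trial Point**

Given $x_0$, $g_0\in\partial f(x_0)$, a symmetric positive definite matrix $B_0$, and $\theta_0\in(0,1/4]$

At iteration $k$, stop if $g_k=0$; otherwise:

{ evaluate one trial point }

$s_k:=-B_k^{-1}g_k$, $\ \bar x_k:=x_k+s_k$

evaluate $f(\bar x_k)$ and $\bar g_k\in\partial f(\bar x_k)$; compute $y_k,\delta_k,u_k,w_k$ as in Section 2.1

{ test the curvature }

$$\min\{u_k,w_k\}\,\delta_k\ge\theta_k\left(\|s_k\|^2+\|y_k\|^2\right) \tag{4.1}$$

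if (4.1) holds then $\tilde y_k:=y_k$ { ordinary update }

else if $\delta_k>\theta_k$ then $\tilde y_k:=2B_ks_k$ { halving update }

else { damped update }

$$b_k:=\frac{\bar g_k^Ts_k}{\delta_k},\qquad v_k:=\frac{g_k-\theta_k\bar g_k}{1+\theta_kb_k^+},\qquad\tilde y_k:=(1+\theta_k^2)\,\frac{v_k^Ts_k}{\delta_k}\,v_k$$

$B_{k+1}:=$ BFGS update of $B_k$ using the pair $(s_k,\tilde y_k)$

$\theta_{k+1}:=\theta_0(1+j)^{-1/4}$, where $j$ is the number of failures of (4.1) so far

{ keep the better point }

if $f(\bar x_k)<f(x_k)$ then $(x_{k+1},g_{k+1}):=(\bar x_k,\bar g_k)$, else $(x_{k+1},g_{k+1}):=(x_k,g_k)$

---

Each iteration requires one evaluation and, if the inverse matrix is updated, $O(n^2)$ arithmetic operations. No constants of the problem are needed.

All three updates preserve positive definiteness. For an ordinary update, (4.1) gives $\rho>0$. A halving update gives $B_+=B+gg^T/\delta$ and doubles the determinant. For a damped update, $b=\rho-1\ge u-1$, so $b^-\le\Delta/\delta\le1$. Also $v^Ts=-(1-\theta b^-)\delta$, and therefore

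$$B_+=B+\frac{(1+\theta^2)vv^T-gg^T}\delta,\qquad\frac{\det B_+}{\det B}=(1+\theta^2)(1-\theta b^-)^2. \tag{4.2}$$

### 4.2 Convergence Properties of the Safeguarded Method

We follow the distance from the iterate to a nearly optimal point $z$, measured in the metric of the current matrix:

$$P_k(z)=(x_k-z)^TB_k(x_k-z).$$

A bound on $P_k$ over a ball of points $z$ bounds $\det B_k$. Playing these two quantities against each other is the idea behind the ellipsoid and space dilation methods (see Shor [1985]). Here the determinant can also decrease, and we must show that its decreases are paid for by decreases in $f$.

Let $G$ be a Lipschitz constant for $f$ on the ball of radius $3D$ about $x_*$. Such a constant exists for every finite convex function, and $\|g_k\|\le G$ for all $k$. Define

$$K=8GD+4,\qquad C_1=4D^2+12G^2D^2 .$$

**Lemma 4.1.** Suppose that Assumption 2.1(1) holds, that $F_{k+1}\ge\epsilon>0$, and that $\|z-x_*\|\le\epsilon/(4G)$. If iteration $k$ uses a damped update, suppose also that $\theta_k\le\epsilon/K$. Then there are numbers $\gamma_k\ge\theta_k^2/2$ and $\pi_k\in[0,1]$, independent of $z$, such that

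$$P_{k+1}(z)\le P_k(z)+\frac{C_1\gamma_k}{\theta_k}-\frac{\pi_kF_kF_{k+1}}{3\delta_k}, \tag{4.3}$$

$$\ln\det B_{k+1}\ge\ln\det B_k+\gamma_k-3\Lambda_k\frac{\pi_k\Delta_k}{\delta_k}, \tag{4.4}$$

where $\Lambda_k=\max\{1,\ln(2G^2P_k(z)/(\theta_k\epsilon^2))\}$.

**Proof.** Let $d=x_k-z$, $d_+=x_{k+1}-z$, and $a=g^Td$. Since $\epsilon\le F_k\le GD$, both $d$ and $d_+$ have norm at most $5D/4$. Also $f(z)\le f(x_*)+\epsilon/4$, so by convexity

$$\tfrac34F_k\le a\le2GD. \tag{4.5}$$

The matrix $B-gg^T/\delta$ annihilates $s$, and $d_+$ is either $d$ or $d+s$. Whether or not the trial point is accepted, we therefore have

$$P_{k+1}(z)=P_k(z)-\frac{a^2}\delta+\frac{(\tilde y^Td_+)^2}{\tilde y^Ts}. \tag{4.6}$$

We consider the three updates in turn.

*Halving update.* Take $\gamma=\ln2$ and $\pi=0$. Then (4.4) is an equality. The last term of (4.6) is $2(g^Td_+)^2/\delta\le8G^2D^2/\theta$, which gives (4.3).

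*Ordinary update.* Take $\gamma=w/\rho$ and $\pi=1$. By (4.1),

$$\rho\delta=y^Ts\le\tfrac12\left(\|s\|^2+\|y\|^2\right)\le w\delta/(2\theta),$$

so $\gamma\ge2\theta$. Again by (4.1), the last term of (4.6) is at most $4D^2\|y\|^2/(\rho\delta)\le4D^2\gamma/\theta$. Together with (4.5), this proves (4.3).

By (2.3), inequality (4.4) will follow if $-\ln u\le2\Lambda_k\Delta/\delta$. For $u\ge1/2$ this holds because $-\ln u\le2(1-u)^+$. Suppose that $u<1/2$, so that $2\Delta/\delta>1$. The Cauchy-Schwarz inequality gives

$$\epsilon^2/2\le a^2\le(g^TB^{-1}g)(d^TBd)=\delta P_k(z).$$

Hence, by (4.1) and (2.1),

$$u\ge\frac{\theta\|s\|^2}\delta\ge\frac{\theta\delta}{G^2}\ge\frac{\theta\epsilon^2}{2G^2P_k(z)},$$

and $-\ln u\le\Lambda_k$, as required.

*Damped update.* Take $\gamma=\theta^2/2$ and $\pi=\theta$. Since $\theta b^-\le1/4$, (4.2) gives

$$\ln\det B_+-\ln\det B\ge\theta^2/2-3\theta b^-\ge\theta^2/2-3\theta\Delta/\delta,$$

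which implies (4.4).

To prove (4.3), apply the subgradient inequality at $\bar x$ to the two points $z=x-d$ and $x+d$. This gives

$$f(\bar x)-f(z)-b\delta\le\bar g^Td\le f(x+d)-f(\bar x)+b\delta .$$

Now $f(\bar x)\ge f(x_{k+1})$ and $\|x+d-x_*\|\le3D$. Thus, wherever the trial point lies,

$$\tfrac34F_{k+1}-b^+\delta\le\bar g^Td\le3GD+b^+\delta. \tag{4.7}$$

Let $a'=a-\frac34\theta F_{k+1}$. From $\delta\le\theta\le\epsilon/K$ and (4.5) we obtain

$$3\theta GD\le a,\qquad\theta a\le\epsilon/4,\qquad a'\ge(1-\theta)a\ge\epsilon/2\ge2\delta. \tag{4.8}$$

Substituting (4.7) into the definition of $v$ and using (4.8),

$$-\delta\le\frac{a-3\theta GD-\theta b^+\delta}{1+\theta b^+}\le v^Td\le\frac{a'+\theta b^+\delta}{1+\theta b^+}\le a' .$$

Since $-\delta\le v^Ts\le0$, it follows that $-2\delta\le v^Td_+\le a'$, and so $|v^Td_+|\le a'$. By (4.2) and (4.6),

$$\delta\big(P_{k+1}(z)-P_k(z)\big)\le(1+\theta^2)a'^2-a^2\le\theta^2a^2-\tfrac34\theta aF_{k+1}\le-\tfrac12\theta aF_{k+1}.$$

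The last step uses (4.8). Now (4.5) gives (4.3). □

The same weight $\pi_k$ multiplies the favorable term in (4.3) and the unfavorable term in (4.4). This allows us to bound the second by the first.

**Lemma 4.2.** Suppose that Assumption 2.1(1) holds, that $m<k$, and that $F_k\ge\epsilon>0$. Suppose also that $\theta_i\le\epsilon/K$ at every damped iteration $i$ with $m\le i<k$. Define

$$\Gamma=\sum_{i=m}^{k-1}\gamma_i,\qquad S=4D^2\|B_m\|+\frac{C_1\Gamma}{\theta_k},\qquad\Lambda=\max\left\{1,\ln\frac{2G^2S}{\theta_k\epsilon^2}\right\}.$$

Then

$$\Gamma\le n\ln\frac{16G^2S\,\|B_m^{-1}\|}{\epsilon^2}+3\Lambda\sqrt{\frac{3S}\epsilon}. \tag{4.9}$$

**Proof.** Let $r=\epsilon/(4G)$. The sequence $\{\theta_i\}$ is nonincreasing and $P_k\ge0$. Summing (4.3) therefore shows that $P_i(z)\le S$ whenever $m\le i\le k$ and $\|z-x_*\|\le r$, and that

$$\sum_{i=m}^{k-1}\frac{\pi_iF_iF_{i+1}}{\delta_i}\le3S. \tag{4.10}$$

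In particular $\Lambda_i\le\Lambda$. For $\|h\|\le r$,

$$2h^TB_kh\le P_k(x_*+h)+P_k(x_*-h)\le2S .$$

Thus $\|B_k\|\le S/r^2$, and $\ln\det B_k-\ln\det B_m$ is at most the first term on the right of (4.9).

Next, $\pi_i\Delta_i/\delta_i\le1$ and $\sum\Delta_i/(F_iF_{i+1})=1/F_k-1/F_m\le1/\epsilon$. By the Cauchy-Schwarz inequality and (4.10),

$$\sum\frac{\pi_i\Delta_i}{\delta_i}\le\sum\sqrt{\frac{\pi_i\Delta_i}{\delta_i}}\le\left(\sum\frac{\pi_iF_iF_{i+1}}{\delta_i}\right)^{1/2}\left(\sum\frac{\Delta_i}{F_iF_{i+1}}\right)^{1/2}\le\sqrt{\frac{3S}\epsilon}.$$

Summing (4.4) completes the proof. □

We can now prove the main result.

**Theorem 4.1.** Let $f:\mathbf R^n\to\mathbf R$ be convex with bounded level sets. For any $x_0$, any positive definite $B_0$, any $\theta_0\in(0,1/4]$, and any choice of subgradients, Algorithm 4.1 either stops at a minimizer or satisfies

$$\lim_{k\to\infty}f(x_k)=\min f .$$

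If Assumptions 2.1(2) and (3) also hold, then all but finitely many iterations are iterations of Algorithm 2.1. If Assumption 2.1(4) holds as well, then the method eventually coincides with the classical BFGS method with unit steps, and it converges $q$-superlinearly.

**Proof.** Suppose that $F_k\ge\epsilon>0$ for all $k$. Either (4.1) fails only finitely often, or $\theta_k\to0$. In both cases there is an $m$ such that $\theta_i\le\epsilon/K$ at every damped iteration $i\ge m$. Lemma 4.2 then applies for every $k>m$.

Since $\theta_i\ge\theta_0(1+i)^{-1/4}$, there is a $c>0$ such that, for large $k$,

$$\Gamma\ge\frac12\sum_{i=m}^{k-1}\theta_i^2\ge c\sqrt k .$$

Hence $\Gamma\to\infty$ and $1/\theta_k=O(\Gamma^{1/2})$. It follows that $S=O(\Gamma^{3/2})$ and $\Lambda=O(\ln\Gamma)$. But then (4.9) gives $\Gamma=O(\Gamma^{3/4}\ln\Gamma)$, which is impossible. Since $\{F_k\}$ is nonincreasing, $F_k\to0$.

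Under Assumptions (2) and (3), inequalities (2.5) and (2.7) give

$$\min\{u,w\}\,\delta\ge\frac\mu4\|s\|^2+\frac1{4L}\|y\|^2 .$$

So (4.1) can fail only while $\theta_k>\frac14\min\{\mu,1/L\}$, and hence only finitely often. After the last failure the method is Algorithm 2.1, and the final assertion follows from Theorem 2.3. □

The same lemmas give a polynomial bound when $\theta$ is matched to the desired accuracy.

**Theorem 4.2.** Suppose that Assumption 2.1(1) holds, and that Algorithm 4.1 is run with $\theta_k$ held fixed at $\theta\in(0,1/4]$. Let $\ell=\ln(n/\theta)$. Then $F_k<K\theta$ whenever

$$k>C\left(\frac{n\ell}{\theta^2}+\frac{\ell^2}{\theta^4}\right),$$

where $C$ depends only on $G$, $D$, $\|B_0\|$, and $\|B_0^{-1}\|$.

**Proof.** The only properties of $\{\theta_k\}$ used in Lemmas 4.1 and 4.2 are that it is nonincreasing and lies in $(0,1/4]$. Suppose that $F_k\ge K\theta$, and apply Lemma 4.2 with $m=0$ and $\epsilon=K\theta$. Let $X=1+\Gamma$, and let $C$ denote various constants of the stated kind. Then $S\le CX/\theta$, and (4.9) yields

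$$X\le C\left(n+\sqrt X/\theta\right)\ln(X/\theta).$$

So either $X\le Cn\ln(X/\theta)$ or $X\le C\theta^{-2}\ln^2(X/\theta)$. In each case $X$ is bounded by a polynomial in $n/\theta$, and thus $\ln(X/\theta)\le C\ell$. Therefore $X\le C(n\ell+\theta^{-2}\ell^2)$. Since $\Gamma\ge k\theta^2/2$, the result follows. □

This bound is weaker than the $O(\epsilon^{-2})$ bound of the subgradient method. Its interest is that it holds for an iteration that reduces to the BFGS method on smooth, strongly convex problems once $\theta$ is small.

## 5. Summary and Directions for Future Research

In Section 2 we showed that the BFGS method needs no line search on strongly convex functions with Lipschitz gradients. Updating at every trial point and keeping the better point gives global linear convergence, and superlinear convergence when the Hessian is Lipschitz near the solution. This gives a theoretical basis for the use of unsuccessful trial points proposed by Byrd, Schnabel, and Shultz. We do not know whether the exponent $3/2$ in Theorem 2.1 is sharp. The modification (2.12) reduces it to 1.

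In Section 3 we showed that the unmodified method can fail when the gradient grows too quickly or is discontinuous. The polyhedral example starts at a point of nondifferentiability. It would be interesting to know whether failure can occur from an open set of starting data.

In Section 4 we showed that a change in the secant vector alone removes both kinds of failure, and gives convergence of the function values for every finite convex function with bounded level sets. Two questions remain. One is whether a method of this type can solve nonsmooth problems in a number of evaluations polynomial in $n$ and $\ln(1/\epsilon)$. The other is how these methods perform in practice. We have not tested them, and the constants in the safeguard were chosen for the convenience of the proofs.
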